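# The Parameter Cost of Global Optimality in Cooperative MARL with $k$-wise Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning (MARL), factorized policies are small but have suboptimal local optima, while tabular sequential policies recover global optimality at exponential size. We ask how many parameters are needed for every second-order stationary point of the regularized return to be near-optimal. We study one-step teams of $n$ agents whose reward is an average of $k$-wise payoffs from a fixed finite class that is solved by the basic linear program. All other finite classes are NP-hard.

For each $k\ge2$ we construct such a class on which any smooth policy parameterization needs $\Omega((n/\log n)^{k/2})$ parameters to guarantee a small constant error on all teams. This holds for decentralized, sequential and centralized policies, with any smooth reward-independent regularizer for which the maximum is attained. Conversely, for every such class we construct a decentralized policy with a shared random seed and $O(n^{\lceil k/2\rceil}\epsilon^{-2}\log^2 n)$ parameters, all of whose second-order stationary points are $\epsilon$-optimal. Noisy policy gradient trains it in polynomial time from team rewards alone. The worst-case exponent is therefore exactly $k/2$ for even $k$. For odd $k$ it lies between $k/2$ and $(k+1)/2$.

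## 1 Introduction

Cooperative MARL has to search a joint action space that is exponential in the number of agents. Centralized training with decentralized execution (CTDE) copes with this by training a compact policy, usually with gradient descent. MAPPO (Yu et al., 2022), for instance, uses a product of individual policies with shared weights.

Compactness has a price. Ye et al. (2022) showed that policy gradient with product policies has suboptimal local optima even in matrix games, whatever the parameterization. Their remedy is a sequential transformation, in which each agent observes its predecessors' actions and a single-agent algorithm is applied. A tabular sequential policy has about $|A|^n$ parameters, so in practice it is replaced by a small network. This leaves open how small a policy can be while keeping an optimization landscape that guarantees global optimality.

We study this question for rewards built from interactions among $k$ agents. To separate it from computational hardness, we consider only payoff classes that linear programming solves exactly. We prove three results.

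1. **A lower bound for all smooth policies (Theorem 3.2).** On one such class, every policy class with far fewer than $n^{k/2}$ parameters has, for some team, a second-order stationary point with constant loss. For first-order stationary points the threshold is $n^k$. Observing other agents' actions does not help.
2. **A lower bound at any size (Theorem 3.3).** For $k\ge3$, one fixed team has such a point for every architecture in which agents use the same policy function and the regularizer is a sum over interactions.
3. **An upper bound (Theorem 4.1).** For every LP-solvable class, about $n^{\lceil k/2\rceil}$ parameters suffice, given a shared seed and a small regularizer. The interaction graph need not be known and may have any treewidth.

For constant accuracy, pairwise interactions can thus be handled with polylogarithmically many parameters per agent. Three-way interactions can require about $\sqrt n$ per agent.

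## 2 Preliminaries & Related Work

### 2.1 Team Models

Fix an action set $A$ of size $q$, an arity $k\ge2$, and a finite *payoff class* $\Gamma$ of rational-valued functions $A^k\to[0,1]$. A *$\Gamma$-team* on $n\ge k$ agents is a reward function
$$r(a)=\sum_e w_e f_e(a_{e_1},\dots,a_{e_k}),\qquad f_e\in\Gamma,\quad w_e\ge0,\quad \sum_e w_e=1 .$$
Each term involves $k$ distinct agents. Several terms may involve the same agents, so payoffs in the convex hull of $\Gamma$ are included. Write $\mathrm{OPT}=\max_a r(a)$.

A team is a one-step multi-agent MDP (MMDP). It also covers one-step problems with private observations, by treating each pair (agent, observation) as an agent.

For distributions $p_1,\dots,p_k$ on $A$, let $W_f(p_1,\dots,p_k)$ be the maximum of $\mathbb E f$ over their couplings. The *basic linear program* maximizes $\sum_e w_eW_{f_e}(p_{e_1},\dots,p_{e_k})$ over $p_1,\dots,p_n$. We call $\Gamma$ *LP-solvable* if this value always equals $\mathrm{OPT}$, even when a term may repeat an agent.

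**Fact 2.1** (Kolmogorov, Thapper & Živný, 2015, Theorem 5 and Section 3.3). *$\Gamma$ is LP-solvable if and only if some random commutative operation $\circ$ on $A$, applied coordinatewise, satisfies $\mathbb E f(a\circ a')\ge\frac12(f(a)+f(a'))$ for all $f\in\Gamma$ and $a,a'\in A^k$. In that case an optimal joint action of a given instance can be computed in polynomial time.*

Every other finite class is NP-hard (Thapper & Živný, 2016). Throughout, constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $k$, $A$ and $\Gamma$, and so may the degrees of polynomial bounds.

### 2.2 Policy Classes and Stationary Points

A *$C^m$ policy class with $D$ parameters* consists of:

- a smooth $D$-dimensional manifold without boundary;
- a $C^m$ map $\theta\mapsto\pi_\theta$ from it to distributions on $A^n$;
- a $C^m$ regularizer $R(\theta)$ that does not depend on the payoffs.

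The return and the training objective are
$$\mathcal J(\theta)=\mathbb E_{a\sim\pi_\theta}r(a),\qquad \mathcal L=\mathcal J-R .$$
We assume that $\mathcal L$ attains its maximum for the rewards considered. This holds on compact manifolds, and on $\mathbb R^D$ with weight decay.

A class is *seeded* if the agents act independently given a common random seed, whose law may depend on $\theta$. A seeded policy is executed without communication.

A point $\theta$ is *stationary of order $m$* if $\mathcal L(\theta')\le\mathcal L(\theta)+o(\|\theta'-\theta\|^m)$ in a chart. It is a *$\rho$-SOSP* if $\|\nabla\mathcal L\|\le\rho$ and $\nabla^2\mathcal L\preceq\rho I$. Second-order stationary points are the $0$-SOSPs, and they include all local maxima. Approximate SOSPs are what noisy gradient methods are guaranteed to find (Jin et al., 2021).

Independent policy gradient converges to Nash equilibria (Leonardos et al., 2022). Global guarantees are known for sequential policies (Ye et al., 2022; Zhao et al., 2023) and for sparser action dependencies (Ding et al., 2025). Their tabular forms are exponential on dense graphs. Shared seeds appear as correlation devices (Bernstein et al., 2005) and as latent variables (Mahajan et al., 2019).

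The closest work is that of Caramanis et al. (2023). They give Gibbs-type samplers with about $n^k$ parameters and a benign policy-gradient landscape for Max-$k$-CSP, but these cannot in general be sampled efficiently. Yau et al. (2024) run gradient descent on a penalized semidefinite relaxation of a known instance and round afterwards. Levin et al. (2022) study how smooth parameterizations affect critical points. We know of no earlier lower bound on the number of policy parameters for tractable teams.

## 3 Suboptimality of Compact Policies

All three results of this section add to a reference reward a component that is invisible to the low-order derivatives of the policy at one point. The proofs are in Appendix A.1.

**Unstructured rewards.** For arbitrary rewards a dimension count suffices. It is the count behind Kuiper's (1970) bound for tight immersions.

**Proposition 3.1.** *Let $\epsilon\in(0,1)$. If a $C^2$ policy class satisfies $\binom{D+2}{2}\le\epsilon^2q^n$, then some reward $r:A^n\to[-\epsilon,1]$ with $\max r\ge1-\epsilon^2$ has a second-order stationary point of return $0$.*

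**Tractable rewards.** Counting alone cannot handle structured rewards. Supermodular teams with binary actions form a family of dimension about $n^k$, yet the Lovász extension is a concave return in only $n$ parameters (Lovász, 1983). Our main lower bound shows that other LP-solvable classes admit no such compression.

**Theorem 3.2.** *For every $k\ge2$ there are a finite action set, an LP-solvable class $\Gamma_k$ of arity $k$, and $c_k>0$ with the following property. Let $n\ge k$ and $m\ge1$. If a $C^m$ policy class satisfies*
$$\binom{D+m}{m}\le c_k\Big(\frac{n}{\log n}\Big)^k,$$
*then some $\Gamma_k$-team has a stationary point $\theta$ of order $m$ with*
$$\mathcal J(\theta)\le \mathrm{OPT}-\frac1{4k+6}.$$

Nothing is assumed about the form of $\pi_\theta$. In particular, the theorem covers smooth attention networks trained on the sequential transformation. The team depends on the policy class. We add three remarks.

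* The point $\theta$ maximizes the objective of a reference team. If $m\ge2$ and this maximum is nondegenerate, $\theta$ is a strict local maximum for the hard team. Nondegeneracy can always be arranged by an arbitrarily $C^2$-small change of $R$.
* Suppose $m=2$, the parameters range over $\mathbb R^D$, and $R$ is bounded below, but the maximum is not attained. Apply the theorem to $R+\varsigma\|\theta\|^2$. As $\varsigma\|\theta\|^2$ stays bounded at the maximizer, we obtain an $O(\sqrt\varsigma)$-SOSP of the original objective with the same loss.
* For $m=1$ the exponent $k$ is tight, by the Gibbs approach of Caramanis et al. (2023). Take $\pi_\theta\propto\exp\langle\theta,\chi\rangle$, where $\chi$ lists a basis of the $k$-wise functions modulo constants, and add an entropy bonus of weight $\tau$. If $\hat r$ denotes the coefficients of $r$, then $\nabla\mathcal L=\mathrm{Cov}_\theta(\chi)(\hat r-\tau\theta)$. The unique stationary point loses at most $\tau n\log q$.

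**Parameter sharing.** A *parameter-sharing architecture* is a seeded class with parameters $(\theta_0,\theta_1,\dots,\theta_n)$ and the following form:

- the law of the seed $\xi$ depends only on $\theta_0$;
- agent $i$ plays $\pi(\cdot\mid\theta_0,\theta_i,\xi)$, with the same function $\pi$ for all agents;
- the regularizer is $\sum_e w_eR_0(\theta_0,\theta_{e_1},\dots,\theta_{e_k})$, where $R_0$ has compact sublevel sets.

An example is a shared network with learned identity embeddings, an entropy bonus and weight decay.

**Theorem 3.3.** *For every $k\ge3$ there is a single $\Gamma_k$-team on which every $C^{k-1}$ parameter-sharing architecture, of any size, has a stationary point of order $k-1$ with $\mathcal J\le\mathrm{OPT}-1/(4k+6)$.*

## 4 A Seeded Policy with Global Optimality

In view of Theorem 3.3, we attach parameters to groups of agents. Groups of $\lceil k/2\rceil$ agents are enough.

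The policy holds two copies of a low-rank relaxation. With small probability it *probes* a copy, in a way that makes the return linear in the relaxed solution. Otherwise it *rounds* one of the copies, chosen by a trainable gate. At a second-order stationary point the gate has almost fully committed to one copy. The other copy then feels only the probe and the regularizer, so it solves the relaxation. The committed copy must be nearly as good, because otherwise the gate would move.

### 4.1 Construction

Duplicating actions changes neither $\mathrm{OPT}$ nor the linear program, so assume $A=\{\pm1\}^{\log_2 q}$. For a set $\alpha$ of bits of the joint action, let $\chi_\alpha(a)$ be their product. Let $\mathcal C$ be the family of nonempty sets that involve at most $k$ agents, and put $M=|\mathcal C|=\Theta(n^k)$. Every team can be written as
$$r=\hat r(\emptyset)+\sum_{\alpha\in\mathcal C}\hat r(\alpha)\chi_\alpha,\qquad \sum_\alpha|\hat r(\alpha)|\le q^k.$$

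Fix a small $\tau>0$ and set $d=\lceil(\log n/\tau)^2\rceil$. A *copy* $U$ assigns a unit vector $u_\alpha\in\mathbb R^d$ to each set $\alpha$ that involves at most $\lceil k/2\rceil$ agents, including $\alpha=\emptyset$.

If $\alpha\in\mathcal C$ involves $j$ agents, let $\alpha'$ be its bits belonging to the first $\lceil j/2\rceil$ of them, and let $\alpha''=\alpha\setminus\alpha'$. For sets $e$ of at most $k$ agents, define
$$y_\alpha=\langle u_{\alpha'},u_{\alpha''}\rangle,\qquad x_e(a)=q^{-|e|}\Big(1+\sum_{\alpha\in\mathcal C\text{ within }e}y_\alpha\chi_\alpha(a)\Big).$$
The $x_e$ are consistent signed distributions, as in the Sherali–Adams relaxation. They satisfy
$$\langle r,y\rangle:=\hat r(\emptyset)+\sum_{\alpha\in\mathcal C}\hat r(\alpha)y_\alpha=\sum_ew_e\sum_af_e(a)x_e(a).$$

Let $\nu(y)=\max(0,\max_{|e|=k,\,a}-x_e(a))$ measure their negativity. We use the convex smoothing
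$$\Phi(y)=\frac1\beta\log\Big(1+\sum_{|e|=k,\,a}\exp(-\beta x_e(a))\Big),\qquad\beta=\frac1\tau\log\Big(1+\binom nkq^k\Big),$$
which satisfies $\nu\le\Phi\le\nu+\tau$.

A copy can be executed in two ways.

**Probing.** The seed contains a uniform $\alpha\in\mathcal C$ and a uniform joint action. All agents follow this joint action, except that the owner of the last bit of $\alpha$ resets that bit so that $\chi_\alpha=1$ with probability $\frac12+\frac14y_\alpha$. The return is $\hat r(\emptyset)+\frac1{2M}\sum_\alpha\hat r(\alpha)y_\alpha$.

**Rounding.** Let $\mathcal G$ be the set of distributions on $A$ whose entries are multiples of $1/\lceil1/\tau\rceil$. Agent $i$ adds private $\mathcal N(0,\tau^2I)$ noise to $x_{\{i\}}$ and takes the nearest point $\tilde p_i\in\mathcal G$. The seed contains a map $h:\mathcal G\to A$, drawn from the distribution of Lemma A.3, and agent $i$ plays $h(\tilde p_i)$. Denote the return by $H(U)$.

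**Definition 4.1** (Gated policy). *The parameters are two copies $U^0,U^1$ and an angle $t$. The seed selects*

- *rounding of $U^0$ with probability $(1-\tau)\cos^2t$;*
- *rounding of $U^1$ with probability $(1-\tau)\sin^2t$;*
- *probing of each copy with probability $\tau/2$.*

*With $\kappa=\tau/(4M)$ and the constant $C_0$ of Lemma A.3, the regularizer is*
$$R=\kappa C_0\big(\Phi(y^0)+\Phi(y^1)\big)+\tau\sin^2t\cos^2t .$$

**Theorem 4.1.** *Let $\Gamma$ be LP-solvable, $n\ge k$ and $\epsilon\in(0,1)$. Let $\tau$ be a sufficiently small constant multiple of $\epsilon$, and put $\rho=\kappa^2\tau^6=\Theta(\epsilon^8n^{-2k})$. The gated policy has $O(n^{\lceil k/2\rceil}\epsilon^{-2}\log^2n)$ parameters, satisfies $0\le R\le\epsilon$, and can be constructed and sampled in time polynomial in $n$ and $1/\epsilon$. On every $\Gamma$-team, every $\rho$-SOSP satisfies*
$$\mathcal J\ge\mathrm{OPT}-\epsilon .$$

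The proof is in Appendix A.2. For even $k$ and fixed $\epsilon<1/(4k+6)$, this matches Theorem 3.2 up to logarithmic factors.

### 4.2 Learning and Extension to MMDPs

**Corollary 4.2.** *Let $\Gamma$ be LP-solvable, and suppose that playing $a$ in an unknown $\Gamma$-team reveals only a reward in $[0,1]$ with mean $r(a)$. Noisy stochastic policy gradient on the gated policy, followed by selection of the best iterate, yields a deterministic $\epsilon$-optimal joint action with probability $1-\delta$. From any initialization, the numbers of episodes and arithmetic operations are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

Now consider a finite MMDP with discount $\gamma$, rewards in $[0,1]$, and initial probability at least $\mu_0>0$ on each state. Call it *$\Gamma$-structured with scale $B\ge1$* if, for all states $s$ and all $V$ with $\|V\|_\infty\le1/(1-\gamma)$, the function
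$$a\mapsto r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s')$$
is a constant plus $B$ times a $\Gamma$-team. For example, $k$-wise supermodular rewards with transitions $\frac1n\sum_iP_i(\cdot\mid s,a_i)$ are structured by the supermodular class, with $B=1+2/(1-\gamma)$.

**Corollary 4.3.** *Let the MMDP be $\Gamma$-structured with $\Gamma$ LP-solvable, and let $\epsilon\in(0,1)$. Use one gated policy $\theta^s$ per state, with $\tau$ a small multiple of $\epsilon(1-\gamma)/B$ and a fresh seed at each step. Charge a cost $BR(\theta^s)$ at each visit to $s$. For some $\rho'$ inverse polynomial in $n$, $B$, $1/\epsilon$, $1/\mu_0$ and $1/(1-\gamma)$, every $\rho'$-SOSP of the regularized discounted return satisfies $V^\pi\ge V^*-\epsilon$ at all states.*

Both corollaries are proved in Appendix A.3.

## 5 Conclusion

For LP-solvable teams with $k$-wise rewards, a landscape without bad second-order stationary points costs between about $n^{k/2}$ and $n^{\lceil k/2\rceil}$ parameters in the worst case. The lower bound applies to sequential and centralized policies, while the upper bound needs only a shared seed. For even $k$, observing other agents' actions therefore saves at most logarithmic factors.

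The results are theoretical. The hard class has a large constant action set, and the gated policy has not been tested in experiments. The exponent for odd $k$ and the extension to multi-step partially observable problems remain open.

# A Appendix

## A.1 Suboptimality of Compact Policies

*Proof of Proposition 3.1.* Let $\theta^*$ minimize $R$. Let $P$ be the orthogonal projection of $\mathbb R^{A^n}$ onto the span of $\pi_{\theta^*}$ and its first and second partial derivatives in a chart. Since $\operatorname{tr}P\le\epsilon^2q^n$, some joint action $z$ has $\|P\mathbf e_z\|^2=P_{zz}\le\epsilon^2$.

Put $r=(I-P)\mathbf e_z$. Then $1-\epsilon^2\le r(z)\le1$, and $|r(a)|\le\epsilon$ for $a\ne z$. The return vanishes at $\theta^*$ together with its first two derivatives, so $\theta^*$ is second-order stationary. $\square$

### The class $\Gamma_k$

Set
$$\ell=16k,\qquad\delta=\frac1{8k\ell^2},\qquad Q=\frac{2k\ell}{\delta}.$$
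An action is a subset of $[Q]$ with fewer than $\ell$ elements. For a tuple of sets $a=(S_1,\dots,S_k)$ and labels $z\in[Q]^k$, define
$$T(a)=\sum_i|S_i|,\qquad b(a)=-\frac{2T(a)}\ell+2\delta T(a)^2,\qquad I_z(a)=\prod_i\mathbf 1[z_i\in S_i].$$
Each agent pays for a short list of guesses, and $I_z$ rewards the group when every list contains the right label.

The class $\Gamma_k$ consists of the functions
$$b+\sigma I_z+c,\qquad \sigma\in\{0,1\},\quad z\in[Q]^k,\quad c:A^k\to\{\pm\delta\}.$$
Its convex hull contains all functions of this form with $\|c\|_\infty\le\delta$.

As a function of $T\in[0,2k\ell]$, $b$ has derivative at most $-1/\ell$. Hence $-2k\le b\le0$ on $A^k$. On tuples of singletons, $b\ge-1/8$.

The map $f\mapsto(f+2k+1)/(2k+3)$ sends all these payoffs into $[0,1]$. We work before this rescaling, with $R$ multiplied by $2k+3$. It then suffices to exhibit a loss of $1/2$.

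**Lemma A.1.** *$\Gamma_k$ is LP-solvable.*

*Proof.* Let $S\vee S'=S\cup S'$ if this set has fewer than $\ell$ elements, and $S\vee S'=\emptyset$ otherwise. For $\ell=2$ this would be the join of Huber & Kolmogorov (2012). Both $\cap$ and $\vee$ are commutative. By Fact 2.1 it suffices to prove, for $f=b+\sigma I_z+c$, that
$$f(a\cap a')+f(a\vee a')\ge f(a)+f(a').$$

If one tuple contains the other coordinatewise, this is an equality. Otherwise $j=T(a\setminus a')$ and $j'=T(a'\setminus a)$ are both at least $1$, and
$$T(a\cap a')^2+T(a\cup a')^2-T(a)^2-T(a')^2=2jj'\ge2.$$
Put $F=b+\sigma I_z$, which is defined on all tuples of sets. As $T$ is modular and $I_z$ is supermodular,
$$F(a\cap a')+F(a\cup a')\ge F(a)+F(a')+4\delta .$$

If $a\vee a'\ne a\cup a'$, then passing from $a\cup a'$ to $a\vee a'$ lowers $T$ by at least $\ell$, within $[0,2k\ell]$. This raises $b$ by at least $1$ and lowers $\sigma I_z$ by at most $1$. Thus $F(a\vee a')\ge F(a\cup a')$. The four values of $c$ cost at most $4\delta$. $\square$

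We use a centered version of $I_z$:
$$g_z(a)=\prod_i\Big(\mathbf 1[z_i\in S_i]-\frac{|S_i|}Q\Big).$$
Each factor lies in $[-1,1]$ and differs from the corresponding factor of $I_z$ by at most $\ell/Q$. Therefore
$$\|g_z-I_z\|_\infty\le\delta/2,\qquad\text{and}\qquad\sum_{z_i\in[Q]}g_z=0\ \text{ for each } i. \tag{1}$$
Hiding a planted solution behind a symmetric function is in the spirit of symmetry-gap arguments (Vondrák, 2013). Stationarity requires the hiding to be exact, and the slack $c$ makes this possible.

### Arbitrary policy classes

The next lemma is a form of the row reweighting theorem of Cohen et al. (2015). We include a proof.

**Lemma A.2.** *Let $\mathcal Y\subseteq\mathbb R^{\mathcal I}$ be a subspace of dimension at most $D'$, with $\mathcal I$ finite, and let $\lambda\in(0,1)$. There is $\omega\in[0,1]^{\mathcal I}$, with at most $D'/\lambda$ entries below $1$, such that*
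$$\omega_jy_j^2\le\lambda\sum_i\omega_iy_i^2\qquad\text{for all }y\in\mathcal Y,\ j\in\mathcal I.$$

*Proof.* Let the columns of $Y$ be a basis of $\mathcal Y$, and let $Y_j^\top$ be its rows. For $\varsigma>0$ define
$$\Sigma(\omega)=\varsigma I+\sum_i\omega_iY_iY_i^\top,\qquad l_j(\omega)=\omega_jY_j^\top\Sigma(\omega)^{-1}Y_j.$$
Each $l_j$ is continuous, and nonincreasing in $\omega_i$ for $i\ne j$. Moreover $\sum_jl_j\le D'$.

The set of $\omega\in[0,1]^{\mathcal I}$ with all $l_j\le\lambda$ is compact and contains $0$. Choose a point in it that maximizes $\sum_j\omega_j$. If $\omega_j<1$ then $l_j=\lambda$, since otherwise $\omega_j$ could be increased. So at most $D'/\lambda$ entries are below $1$.

For $y=Yv$, Cauchy–Schwarz gives
$$\omega_jy_j^2\le l_j\,v^\top\Sigma v\le\lambda\Big(\varsigma\|v\|^2+\sum_i\omega_iy_i^2\Big).$$
Let $\varsigma\to0$ along a sequence on which $\omega$ converges and the set $\{j:\omega_j<1\}$ is constant. $\square$

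*Proof of Theorem 3.2.* Let $E$ be the family of all $k$-sets of agents, each in increasing order and with weight $1/|E|$. The reference team has payoff $b$ on every $e\in E$. Let $\theta^*$ maximize its objective $\mathcal L_0$. The reference return at $\theta^*$ is at most $0$.

*The constraints.* Put $\mathcal I=E\times A^k$, and let $\mu(\theta)\in\mathbb R^{\mathcal I}$ list the $k$-wise marginals of $\pi_\theta$. Let $\mathcal Y$ be spanned by the partial derivatives of $\mu$ of orders $0,\dots,m$ at $\theta^*$, in a chart. Its dimension is at most $D'=\binom{D+m}m$. Set
$$p=\log(2|\mathcal I|),\qquad\lambda=\frac{\delta^2}{36\,q^k(pQ)^k}=\Omega(\log^{-k}n),$$
and take $\omega$ from Lemma A.2.

Call $e$ *good* if $\omega_{(e,a)}=1$ for all $a$. At most $D'/\lambda$ sets are not good, and this is at most $|E|/4$ when $c_k$ is small enough.

Let $\Omega_0=\operatorname{diag}(\omega)^{1/2}$, and let $P$ be the orthogonal projection onto $\Omega_0\mathcal Y$. By Lemma A.2, every unit vector in this subspace has squared coordinates at most $\lambda$. Hence $\|P\mathbf e_j\|^2\le\lambda$ for all $j$.

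*The planted component.* Give the agents independent uniform labels $z_1,\dots,z_n\in[Q]$. Define $G\in\mathbb R^{\mathcal I}$ by $G_e=g_{z_e}$ for good $e$, and $G_e=0$ otherwise. Put
$$\Delta=\Omega_0(I-P)G=G-\Omega_0PG,$$
where the second equality holds because $\omega=1$ on the support of $G$. For every $y\in\mathcal Y$,
$$\langle\Delta,y\rangle=\langle(I-P)G,\Omega_0y\rangle=0. \tag{2}$$

*The correction is uniformly small.* Fix $j\in\mathcal I$ and let $v=P\mathbf e_j$. Then $X=(PG)_j=\sum_e\langle v_e,G_e\rangle$.

Distinct summands are orthogonal in $L^2$. Indeed, if $e\neq e'$, averaging over the label of an agent in $e\setminus e'$ gives zero by (1). Each summand is at most $q^{k/2}\|v_e\|$ in absolute value, so $\mathbb EX^2\le q^k\lambda$.

We use hypercontractivity (O'Donnell, 2014, Theorem 10.21): if $X$ is a sum of functions that each depend on at most $k$ of some independent uniform variables in $[Q]$, then $\|X\|_p\le(pQ)^{k/2}\|X\|_2$ for $p\ge2$. Here this gives $\|X\|_p\le\delta/6$. By Markov's inequality,
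$$\Pr(|X|>\delta/2)\le3^{-p}\le\frac1{2|\mathcal I|}.$$
By a union bound we can fix labels for which $\|PG\|_\infty\le\delta/2$.

*The hard team.* Give each $e$ the payoff $b+\Delta_e$. By (1), it equals $b+\sigma_eI_{z_e}+c_e$, where $\|c_e\|_\infty\le\delta$ and $\sigma_e$ indicates that $e$ is good. So this is a $\Gamma_k$-team. Its objective is
$$\mathcal L(\theta)=\mathcal L_0(\theta)+\langle\Delta,\mu(\theta)\rangle/|E|.$$
By (2) and Taylor's theorem, the last term vanishes at $\theta^*$ and is $o(\|\theta-\theta^*\|^m)$. Thus $\theta^*$ is stationary of order $m$ and has return at most $0$.

The joint action $a_i=\{z_i\}$ earns at least $-\frac18+\frac34-\delta\ge\frac12$. $\square$

### Parameter sharing

*Proof of Theorem 3.3.* The agents are the pairs $(i,\zeta)\in[k]\times[Q]$. For each $z\in[Q]^k$ there is a term on the agents $(1,z_1),\dots,(k,z_k)$, with weight $Q^{-k}$ and payoff $b+g_z$. By (1) this is a $\Gamma_k$-team. If each agent $(i,\zeta)$ plays $\{\zeta\}$, the reward is at least $-\frac18+1-\delta\ge\frac12$.

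Let $K(\theta_0,\theta_1,\dots,\theta_k)$ be the joint action law of $k$ distinct agents with the given parameters. Let $(\theta_0^*,\dots,\theta_k^*)$ maximize $F=\langle b,K\rangle-R_0$. Let $\theta^*$ be the point with shared parameter $\theta_0^*$ at which every agent $(i,\zeta)$ has parameter $\theta_i^*$. Writing $\theta_z=(\theta_0,\theta_{(1,z_1)},\dots,\theta_{(k,z_k)})$, we have
$$\mathcal L(\theta)=Q^{-k}\sum_zF(\theta_z)+Q^{-k}\sum_z\langle g_z,K(\theta_z)\rangle .$$

The first sum is maximal at $\theta^*$. In the second, expand $K$ to order $k-1$ around $(\theta_0^*,\dots,\theta_k^*)$. Each monomial omits the displacement in at least one position $i\in[k]$, so it does not depend on $z_i$. Its contribution vanishes by (1) when we sum over $z_i$.

The second sum is therefore zero at $\theta^*$ and is $o(\|\theta-\theta^*\|^{k-1})$. So $\theta^*$ is stationary of order $k-1$, and its return is $\langle b,K\rangle\le0$. $\square$

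## A.2 Optimality of the Gated Policy

**Lemma A.3** (Rounding). *Let $\Gamma$ be LP-solvable. There are a constant $C_0$ and a distribution of maps $h:\mathcal G\to A$, computable in time polynomial in $1/\tau$, such that for every $\Gamma$-team and every copy,*
$$H(U)\ge\langle r,y\rangle-C_0(\nu(y)+\tau).$$

*Proof.* Consider the zero-sum game in which one player picks $h$, the other picks $(f,p_1,\dots,p_k)\in\Gamma\times\mathcal G^k$, and the first receives
$$f(h(p_1),\dots,h(p_k))-W_f(p_1,\dots,p_k)\in[-1,1].$$
A mixed strategy of the second player is an instance over $\Gamma$ with agent set $\mathcal G$. Giving agent $p$ the marginal $p$ is feasible for its linear program and has value $\mathbb EW_f$. By LP-solvability, a best response has nonnegative payoff, and by Fact 2.1 it can be computed in polynomial time.

Run multiplicative weights for the second player against best responses, for $O(\tau^{-2}\log(1/\tau))$ rounds (Freund & Schapire, 1999). The uniform distribution over the responses then satisfies
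$$\mathbb E_hf(h(p_1),\dots,h(p_k))\ge W_f(p_1,\dots,p_k)-\tau\qquad\text{for all }f\in\Gamma,\ p_i\in\mathcal G. \tag{3}$$

Now fix a copy. For $|e|=k$, the function $x_e^\circ=(x_e+\nu)/(1+q^k\nu)$ is a probability distribution within $O(\nu)$ of $x_e$. Its marginal at agent $i$ is
$$p_i=\frac{x_{\{i\}}+q^{k-1}\nu}{1+q^k\nu}.$$
The grid $\mathcal G$ has a point within $O(\tau)$ of $p_i$, so $\mathbb E\|\tilde p_i-p_i\|=O(\nu+\tau)$.

By gluing couplings, $W_f$ is $1$-Lipschitz in total variation in each argument. So (3) shows that term $e$ earns at least
$$W_{f_e}(p_{e_1},\dots,p_{e_k})-O(\nu+\tau)\ \ge\ \langle f_e,x_e^\circ\rangle-O(\nu+\tau)\ \ge\ \langle f_e,x_e\rangle-O(\nu+\tau).$$
Summing with the weights $w_e$ proves the lemma. $\square$

Define the concave function $\psi(y)=\langle r,y\rangle-C_0\Phi(y)$. Lemma A.3 gives $H(U)\ge\psi(y)-C_0\tau$. Up to an additive constant, the objective is
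$$\mathcal L=(1-\tau)\big(\cos^2t\,H(U^0)+\sin^2t\,H(U^1)\big)-\tfrac\tau4\sin^22t+\kappa\big(\psi(y^0)+\psi(y^1)\big). \tag{4}$$

Fix a $\rho$-SOSP. Exchanging the copies and replacing $t$ by $\pi/2-t$ is a symmetry, so we may assume $\cos2t\ge0$. Put $\Xi=(1-\tau)(H(U^1)-H(U^0))$.

**Lemma A.4** (The gate commits). *We have $\sin^2t\le\kappa\tau^3$ and $\Xi\le2\tau$.*

*Proof.* Let $g=\Xi-\tau\cos2t$. The first two derivatives of (4) in $t$ give
$$|g\sin2t|\le\rho,\qquad 2g\cos2t+2\tau\sin^22t\le\rho .$$
Multiplying the second inequality by $|\sin2t|$ and using the first yields $2\tau|\sin2t|^3\le3\rho$. Since $\cos^2t\ge\frac12$,
$$\sin^2t\le\tfrac12\sin^22t\le(\rho/\tau)^{2/3}\le\kappa\tau^3 .$$
In particular $\cos2t\ge\frac12$. The second inequality then gives $g\le\rho$, so $\Xi\le\tau+\rho\le2\tau$. $\square$

The next lemma adapts the random-direction argument of Mei et al. (2017) for low-rank factorizations (Burer & Monteiro, 2003). We control errors in the maximum norm, so the weights of the team need not be known.

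**Lemma A.5** (The unused copy solves the relaxation). *We have $\psi(y^1)\ge\mathrm{OPT}-O(\tau)$.*

*Proof.* Write $U=U^1$ and $y=y^1$. Let $N\le M+1$ be the number of vectors in a copy.

For uniform $v\in\{\pm d^{-1/2}\}^d$ and a unit vector $u$, Hoeffding's inequality gives $\Pr(|\langle u,v\rangle|>\eta)\le2\exp(-d\eta^2/2)$. Taking $\eta^2=2\log(4N)/d$, we can fix a unit vector $v$ with $|\langle u_\alpha,v\rangle|\le\eta$ for all $\alpha$. By the choice of $d$, we have $\beta\eta^2=O(\tau)$.

Let $a^*$ be an optimal joint action and put $y^*_\alpha=\chi_\alpha(a^*)$. Move the copy along the curve
$$u_\alpha(s)=\frac{u_\alpha+s\chi_\alpha(a^*)v}{\|u_\alpha+s\chi_\alpha(a^*)v\|}.$$
The reciprocal of the denominator is $1+sO(\eta)+s^2(-\frac12+O(\eta^2))+O(s^3)$. Since $\chi_{\alpha'}\chi_{\alpha''}=\chi_\alpha$, it follows that
$$y(s)=y+s\,y_{(1)}+s^2\big(y^*-y+y_{(2)}\big)+O(s^3),$$
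with $\|y_{(1)}\|_\infty=O(\eta)$ and $\|y_{(2)}\|_\infty=O(\eta^2)$.

The coefficients of each $x_e(a)$ in $y$ have $\ell_1$-norm at most $1$. Hence $\|\nabla\psi\|_1=O(1)$ and $|\nabla^2\psi[w,w]|\le C_0\beta\|w\|_\infty^2$ for every vector $w$. By concavity,
$$\frac{d^2}{ds^2}\Big|_{s=0}\psi(y(s))\ \ge\ 2\langle\nabla\psi(y),y^*-y\rangle-O(\beta\eta^2)\ \ge\ 2\big(\psi(y^*)-\psi(y)\big)-O(\tau). \tag{5}$$

Each $u_\alpha(s)$ has bounded velocity and acceleration at $s=0$. So the second derivative of $\mathcal L$ along the curve is at most $O(N\rho)$.

Each term of $H$ is the expectation of a $[0,1]$-valued function of a Gaussian vector with covariance $\tau^2I$. Its mean has bounded first and second derivatives in $s$. The second derivative of $H$ along the curve is therefore $O(\tau^{-2})$ in absolute value. By (4) and Lemma A.4,
$$\kappa\,\frac{d^2}{ds^2}\Big|_{s=0}\psi(y(s))\le O(N\rho)+O(\tau^{-2}\sin^2t)=O(\kappa\tau).$$

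Together with (5), this gives $\psi(y)\ge\psi(y^*)-O(\tau)$. Finally, $\langle r,y^*\rangle=\mathrm{OPT}$ and $\nu(y^*)=0$, so $\psi(y^*)\ge\mathrm{OPT}-C_0\tau$. $\square$

*Proof of Theorem 4.1.* There are $O(n^{\lceil k/2\rceil})$ vectors of dimension $d$. Since $|x_e(a)|\le1$, we have $0\le\Phi\le1+\tau$ and hence $0\le R\le O(\tau)$. Construction and sampling take polynomial time by Lemma A.3.

Rewards are nonnegative, so Lemmas A.4, A.3 and A.5 give
$$\mathcal J\ \ge\ (1-\tau)H(U^1)-\Xi\cos^2t\ \ge\ H(U^1)-3\tau\ \ge\ \psi(y^1)-O(\tau)\ \ge\ \mathrm{OPT}-O(\tau).\qquad\square$$

## A.3 Proofs of the Corollaries

We use the following result of Jin et al. (2021, Section 4) on perturbed stochastic gradient ascent, which adds isotropic Gaussian noise to each step. Let $F$ be a function on Euclidean space that is bounded above and has Lipschitz gradient and Hessian. Suppose that gradient estimates are unbiased, with errors of sub-Gaussian norm. With suitable step size and noise, the method visits a $\rho$-SOSP with probability $1-\delta$. The number of steps is polynomial in the dimension, $1/\rho$, the Lipschitz constants, the error scale, the initial gap and $\log(1/\delta)$.

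*Proof of Corollary 4.2.* We first remove the sphere constraints by writing each unit vector as $u_j=W_j/\|W_j\|$. Let $\zeta$ be a smooth function equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\varphi(x)=(x^2-1)^2$ on $[0,2]$, continued smoothly so that $\varphi'\ge1$ on $[2,\infty)$ and its first three derivatives are bounded. Put
$$F(W,t)=\mathcal L(u,t)\prod_j\zeta(\|W_j\|)-\Lambda\sum_j\varphi(\|W_j\|).$$
The first summand and its derivatives up to order three are bounded by a polynomial in $n$ and $1/\epsilon$. Choose $\Lambda$ to exceed this bound by $1$.

Consider a $(\rho/6)$-SOSP of $F$. Since $\varphi''\le-1$ on $[0,\frac12]$, a block with $\|W_j\|\le\frac12$ would have radial second derivative at least $1$. So all norms exceed $\frac12$, and the first summand is locally independent of them. The radial first derivatives then force all norms below $2$.

Rotating the blocks at fixed norms changes $F$ exactly as it changes $\mathcal L$. Along a unit-speed geodesic in $(u,t)$, the point $(W,t)$ has speed and acceleration at most $2$. Hence $(u,t)$ is a $\rho$-SOSP of $\mathcal L$.

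To estimate $\nabla F$, play one episode in each of the four modes of Definition 4.1. The four rewards estimate the four returns without bias. Multiplying each reward by the score of the Gaussian vectors (for rounding) or of the reset bit (for probing) estimates the corresponding gradient. The first score is Gaussian. The second is bounded, because the reset probability lies in $[\frac14,\frac34]$. All other factors in $\nabla F$ are known, so we obtain an unbiased estimate with polynomial sub-Gaussian scale.

By the cited result and Theorem 4.1 with accuracy $\epsilon/8$, some iterate is $(\epsilon/8)$-optimal with probability $1-\delta/3$. Estimating the returns of all iterates identifies one that is $(\epsilon/4)$-optimal, again with failure probability $\delta/3$. By Markov's inequality, a joint action sampled from it is $(\epsilon/2)$-optimal with probability at least $\frac12$. Sample $O(\log(2/\delta))$ joint actions, estimate their rewards to accuracy $\epsilon/4$, and output the best. $\square$

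*Proof of Corollary 4.3.* Fix a $\rho'$-SOSP $\theta$, and let $\tilde V$ be its regularized value function. Since $0\le BR\le O(B\tau)\le1$, we have $\|\tilde V\|_\infty\le1/(1-\gamma)$. Put $\tilde Q=r+\gamma P\tilde V$. For a fixed state $s$, define
$$G(\vartheta)=\mathbb E_{a\sim\pi_\vartheta}\tilde Q(s,a)-BR(\vartheta).$$
By assumption, $G$ is a constant plus $B$ times the objective of a $\Gamma$-team.

By the performance difference identity, replacing $\theta^s$ by $\vartheta$ changes the regularized return by
$$N_s(\vartheta)\,\big(G(\vartheta)-G(\theta^s)\big).$$
Here $N_s(\vartheta)\ge\mu_0$ is the discounted number of visits to $s$ under the modified policy. Its gradient is polynomially bounded, because the derivative of $\pi_\vartheta$ is polynomially bounded in total variation.

Differentiating twice at $\vartheta=\theta^s$ gives
$$\|\nabla G\|\le\frac{\rho'}{\mu_0},\qquad\nabla^2G\preceq\frac{\rho'}{\mu_0}\Big(1+\frac{2\|\nabla N_s\|}{\mu_0}\Big)I.$$
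For a suitable inverse polynomial $\rho'$, Theorem 4.1 applies at every state and gives
$$\tilde V(s)=G(\theta^s)\ge\max_a\tilde Q(s,a)-O(B\tau).$$
Iterating the Bellman optimality operator yields $\tilde V\ge V^*-O(B\tau)/(1-\gamma)\ge V^*-\epsilon$. Since $R\ge0$, we have $V^\pi\ge\tilde V$. $\square$
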